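# Mesh-Independent Convergence at Linear Cost per Cycle for Multilevel Optimization with Nonconvex Pointwise Constraints in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

I give a randomized variant of the multilevel method MG/Opt for finite element energies whose unknowns must satisfy nonlinear equality and inequality constraints at each node. Its coarse models keep the constraints on a random Cantor-like set of nodes. On uniformly refined meshes with $N$ nodes, a cycle costs $O(N)$ operations in dimension three or higher and $O(N\log^2N)$ in dimension two. A fixed-size problem at one node counts as one operation.

The main results concern energies that are at most quadratic in the gradient, with smooth constraints that have a compact feasible set and independent active gradients. Neither need be convex. From any feasible point with bounded objective gap, $O(\varepsilon^{-2})$ cycles reduce the expected Karush-Kuhn-Tucker (KKT) residual, in a weighted dual energy norm, to $\varepsilon$. Near a solution that satisfies a strong second-order condition and a bound on its gradient and multipliers, the method with a small pointwise trust region converges linearly in expectation. The rate and the maximum-norm radius of convergence depend on the constants in these conditions, but not on the mesh. Strict complementarity is not needed.

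For smooth strongly convex energies with arbitrary convex nodal constraints, the linear convergence is global.

## 1 Introduction

Nash [17] extended the multilevel method MG/Opt to problems with equality and inequality constraints, and studied when its coarse corrections are descent directions. The motivation for MG/Opt is multigrid efficiency: a fixed reduction of the error for work proportional to the number of unknowns. The analysis in [17] leaves open whether this is attainable with nonlinear constraints. I answer that question for problems of the form

$$
\begin{array}{ll}
\displaystyle\min_{u} & f_h(u)\\
\text{subject to} & a(\xi_i,u_i)=0,\quad c(\xi_i,u_i)\le 0\quad\text{at every node }\xi_i .
\end{array}\tag{1}
$$

Here $u_i\in\mathbb R^q$ is the value of a finite element function at $\xi_i$, and $f_h$ is an energy involving first derivatives. Examples include harmonic maps into spheres and rotation groups, Oseen-Frank liquid crystals, and maps into smooth nonconvex regions.

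There are two difficulties. The first is how to coarsen the constraints. In [17] constraint values and multipliers are transferred by a linear operator. Averaging an active constraint with an inactive one can give a slack constraint with a positive multiplier, so complementarity is lost even at the solution. I sample the constraints instead. The samples are sparse enough that their members interact weakly, and clustered enough that visiting all levels costs $O(1)$ per sampled node. In dimension $d\ge3$ a random Cantor set of dimension $1/2$ has both properties.

The second difficulty is the two-norm discrepancy [16]. The energy is measured in $H^1$, but the constraints are smooth only in the maximum norm. I handle this with a nodal weight and a nodal trust region, which the sampled coarse models accept at no extra cost.

For $d\ge3$ each cycle of the resulting method costs $O(N)$. Under the assumptions stated in the sections below, I prove:

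- global linear convergence in expectation for strongly convex problems with arbitrary convex nodal constraints (Theorem 3);
- a global $O(\varepsilon^{-2})$ bound on the number of cycles needed for an approximate KKT point of (1) (Theorem 6);
- linear convergence in expectation for (1) within a maximum-norm neighborhood of a nondegenerate solution (Theorem 7).

None of the constants depends on the number of levels. For $d=2$ the same results hold with $O(N\log^2N)$ work per cycle. The theorems concern this variant, not the original algorithm of [17], and they do not cover differential equation constraints.

The closest earlier work is on multigrid for variational inequalities [9]. The global rate bounds known to me for monotone multigrid treat scalar obstacles and deteriorate with the number of levels, like a power of the mesh size when $d=3$; see [3] and the recent discussion in [22]. The method of Gräser and Sander [10] allows general convex nodal terms and converges globally, but no rate is proved there. Chen, Peng and Wang [6] solve scalar quadratic obstacle problems on arbitrary graphs in linear time up to a factor $\log^8N$.

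For nonconvex equality constraints there are descent methods [2, 4], preconditioners for their tangent-space equations [13], and Riemannian multilevel methods [8]. Mesh-independence principles for Newton's method [1] count outer steps rather than operations, and the iteration counts of active-set methods can grow under refinement [19]. I know of no earlier result that gives linear work, a mesh-independent rate and a mesh-independent radius of convergence for (1).

Several ingredients are borrowed. I use the multilevel norm equivalence behind the BPX preconditioner [5, 7, 18]. The inner iteration and its analysis are those of the variance-reduced gradient method of Johnson and Zhang [11]; see [15] for multilevel methods with sampled coarse models. Random updates through a tree, at logarithmic cost each, appear in [12], and general sampling laws are studied in [20]. Maximum-norm bounds were used with MG/Opt in [14], and localized subproblems are familiar in optimal control [21].

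I first construct the multilevel step, and then apply it to convex constraints. The next two sections treat global and local convergence for (1). The last section collects the algorithm in a form suitable for implementation.

## 2 The Multilevel Step

I make the following assumption throughout.

- **Assumption A1**: $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz polyhedron with conforming triangulations $\mathcal T_0,\dots,\mathcal T_J$, $J\ge1$. Each simplex of $\mathcal T_{k-1}$ is split into $2^d$ children in $\mathcal T_k$. The simplices are uniformly shape regular, and those of $\mathcal T_k$ have diameter comparable to $2^{-k}$.

Let $h=2^{-J}$, and let $N$ be the number of nodes of $\mathcal T_J$. I identify a vector of nodal values in $\mathbb R^q$ with its piecewise linear interpolant. Boundary values are fixed, $V$ is the space of functions vanishing on the boundary, and sums over $i$ run over interior nodes.

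The spatial gradient is $D$, and $\nabla$ is the gradient with respect to the unknowns. I write $|\cdot|$ for the Euclidean norm, $\|v\|=\|Dv\|_{L^2}$ for the energy norm, and $\|v\|_\infty=\max_i|v_i|$. Constants denoted by $C$ or implied by $O(\cdot)$ never depend on $J$. An arithmetic operation, a random draw, a local function evaluation, and the solution of a problem in $\mathbb R^q$ at one node each count as one operation.

Let $P_k$ interpolate from the interior nodes of $\mathcal T_k$ to those of $\mathcal T_J$. Collect the variables of all coarser levels in $y=(y_0,\dots,y_{J-1})$, and define

$$
By=\sum_{k<J}2^{-(J-k)(d-2)/2}P_ky_k,\qquad \|v\|_B^2=\min_y\big(|y|^2+|v-By|^2\big).
$$

The multilevel norm equivalence [7, 18] states that $\|v\|^2$ is comparable, uniformly in $J$, to the minimum of $\sum_k4^k\|w_k\|_{L^2}^2$ over all splittings $v=\sum_{k\le J}w_k$ into level-$k$ finite element functions vanishing on the boundary. In terms of nodal values, there are constants $\alpha_1,\alpha_2>0$ with

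$$
\alpha_1\|v\|^2\le h^{d-2}\|v\|_B^2\le\alpha_2\|v\|^2\qquad(v\in V).\tag{2}
$$

Put $\kappa=\alpha_2/\alpha_1$.

Every cycle in this paper approximately minimizes a function

$$
Q(v)=\tfrac12\|v\|_B^2+\sum_i\varphi_i(v_i),\tag{3}
$$

where each $\varphi_i:\mathbb R^q\to\mathbb R\cup\{\infty\}$ is closed and convex with $\varphi_i(0)=0$. No relation between different $\varphi_i$ is assumed. Let $Q^*=\min Q\le0$.

Define

$$
\psi_i(z)=\min_{v\in\mathbb R^q}\big(\varphi_i(v)+\tfrac12|v-z|^2\big),
$$

and let $\pi_i(z)$ be the minimizer. The function $\psi_i$ is convex, and its gradient $z-\pi_i(z)$ is 1-Lipschitz. Eliminating $v$ from (3) leaves

$$
F(y)=\tfrac12|y|^2+\sum_i\psi_i\big((By)_i\big).
$$

With $\pi$ applied node by node, the definitions give

$$
\min F=Q^*,\qquad F(0)\le0,\qquad Q(\pi(By))\le F(y).\tag{4}
$$

The function $F$ has only coarse variables, but it still has a term for every fine node. I coarsen the terms as follows.

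Assign each interior node to one simplex of $\mathcal T_J$ that has it as a vertex. Number the children of every simplex, so that a simplex of $\mathcal T_k$ has an address in $\mathcal T_0\times\{1,\dots,2^d\}^k$. Independently and uniformly choose subsets $A_0\subset\mathcal T_0$ and $A_k\subset\{1,\dots,2^d\}$, $1\le k\le J$, of sizes

$$
|A_k|=\begin{cases}2&\text{if }d\ge3,\ k\ge1\text{ and }J-k\text{ is even},\\ 1&\text{otherwise.}\end{cases}
$$

A simplex of $\mathcal T_k$ is *selected* if its address lies in $A_0\times\dots\times A_k$. Let $S$ be the set of nodes assigned to the $n_S=\prod_k|A_k|$ selected simplices of $\mathcal T_J$. Each interior node lies in $S$ with probability $p=n_S/|\mathcal T_J|$. Let $B_S$ consist of the rows of $B$ belonging to $S$.

**Lemma 1** *Let $\nu$ bound the number of simplices that share a vertex on any level. For every $S$, the squared spectral norm of $B_S$ is at most*

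$$
\beta=3(d+1)\nu\quad(d\ge3),\qquad\beta=3J\quad(d=2).
$$

*Drawing $S$ and multiplying by $B_S$ or $B_S^T$ take $O(n_S)$ operations if $d\ge3$, and $O(J)$ operations if $d=2$.*

**Proof.** Let $d\ge3$. A selected simplex on level $k=J-j$ contains exactly $2^{\lceil j/2\rceil}$ selected simplices of $\mathcal T_J$.

Consider the rows of $P_k$ belonging to $S$. Their entries lie in $[0,1]$, and each row sums to at most one. Suppose the level-$k$ hat function of some vertex is nonzero at a node of $S$. Then that node is assigned to a descendant of a selected level-$k$ simplex having this vertex. Each column therefore sums to at most $(d+1)\nu2^{\lceil j/2\rceil}$.

The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Adding over the levels bounds the squared norm of $B_S$ by

$$
(d+1)\nu\sum_{j\ge1}2^{-j(d-2)}2^{\lceil j/2\rceil}\le(d+1)\nu\sum_{j\ge1}2^{-\lfloor j/2\rfloor}=3(d+1)\nu .
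$$

The number of selected simplices on all levels is at most $n_S\sum_{j\ge0}2^{-\lceil j/2\rceil}=3n_S$. The part of $By$ contributed by levels $0,\dots,k$ is affine on each level-$k$ simplex. Passing to a selected child means restricting this affine function and adding one more, at cost $O(1)$. This computes $B_Sy$. The transposed computation has the same cost. Both touch only the entries of $y$ at vertices of selected simplices.

If $d=2$, then $S$ has at most three nodes and one simplex is selected per level. Each level contributes at most $3$ to the squared norm and $O(1)$ to the cost. □

The coarse model associated with $S$ is

$$
F_S(y)=\tfrac12|y|^2+\frac1p\sum_{i\in S}\psi_i\big((By)_i\big).
$$

It is convex, its expectation is $F$, and its gradient has Lipschitz constant $\ell=1+\beta/p$. Put $\eta=1/(10\ell)$ and $M=\lceil50\ell\rceil$. The multilevel step is as follows.

- *Pre-smoothing:* Compute $\pi_i(0)$ at every node, and form $\bar y=\nabla F(0)=-B^T\pi(0)$.
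- *Coarse correction:* Set $y^0=0$, and draw $t^*$ uniformly from $\{0,\dots,M-1\}$. For $t=0,\dots,t^*-1$:
  - Draw a new independent set $S$.
  - Obtain $y^{t+1}$ from $y^t$ by a gradient step with step size $\eta$ on the surrogate
  $$F_S(y)-\big(\nabla F_S(0)-\nabla F(0)\big)^Ty .$$
- *Post-smoothing:* Return $v=\pi(By^{t^*})$.

The linear shift is the one used in MG/Opt. It makes each surrogate agree with $F$ to first order at $y=0$.

**Theorem 2** *Assume A1. The multilevel step returns $v$ with $Q(v)<\infty$ and $\mathbb E\,Q(v)\le\frac12Q^*$. It takes $O(N)$ operations if $d\ge3$, and $O(N\log^2N)$ operations if $d=2$.*

**Proof.** The first part follows [11]. Let $y^*$ minimize $F$, and put $\Delta F(y)=F(y)-F(y^*)$. Since $F_S$ is convex with $\ell$-Lipschitz gradient,

$$
|\nabla F_S(y)-\nabla F_S(y^*)|^2\le2\ell\big[F_S(y)-F_S(y^*)-\nabla F_S(y^*)^T(y-y^*)\big].
$$

The right side has expectation $2\ell\,\Delta F(y)$.

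The surrogate gradient at $y$ equals $\nabla F_S(y)-\nabla F_S(y^*)$ minus the centered version of $\nabla F_S(0)-\nabla F_S(y^*)$. Its mean is therefore $\nabla F(y)$, and its second moment is at most $4\ell(\Delta F(y)+\Delta F(0))$. By convexity of $F$,

$$
\mathbb E|y^{t+1}-y^*|^2\le\mathbb E|y^t-y^*|^2-2\eta(1-2\ell\eta)\,\mathbb E\Delta F(y^t)+4\ell\eta^2\Delta F(0).
$$

Sum over $t<M$. Strong convexity gives $|y^*|^2\le2\Delta F(0)$. Using $\ell\eta=1/10$ and $\eta M\ge5$,

$$
\mathbb E\Delta F(y^{t^*})\le\Big(\frac{5}{4\eta M}+\frac14\Big)\Delta F(0)\le\tfrac12\Delta F(0).
$$

By (4), $Q(v)$ is finite and $\mathbb E\,Q(v)\le Q^*+\frac12(F(0)-Q^*)\le\frac12Q^*$.

For the cost, store the iterate in the form $y^t=(1-\eta)^t\hat y^t-\bar y$, with $\hat y^0=\bar y$. The gradient step becomes

$$
\hat y^{t+1}=\hat y^t-\frac{\eta}{p(1-\eta)^{t+1}}\,B_S^T\Big(\nabla\psi_i\big((By^t)_i\big)-\nabla\psi_i(0)\Big)_{i\in S}.\tag{5}
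$$

Any entry of $y^t$ is available in $O(1)$ operations, so a step has the cost given in Lemma 1. If $d\ge3$ there are $O(N/n_S)$ steps of cost $O(n_S)$. If $d=2$ there are $O(NJ)$ steps of cost $O(J)$. The smoothing phases need one product with each of $B^T$ and $B$, at cost $O(N)$. □

The exponent $1/2$ in the sampling meets two requirements. Any positive exponent makes the selected tree proportional in size to its set of leaves. Any exponent below $d-2$ makes the series in Lemma 1 converge. Both can hold only when $d\ge3$.

In the applications I choose a parameter $L$ and set $\rho=Lh^{d-2}/\alpha_1$. Then (2) reads

$$
L\|v\|^2\le\rho\|v\|_B^2\le\kappa L\|v\|^2.\tag{6}
$$

## 3 Convex Constraints

I first consider the minimization of

$$
\Phi(u)=f_h(u)+\sum_i\vartheta_i(u_i)
$$

under the following assumptions.

- **Assumption B1**: Each $\vartheta_i:\mathbb R^q\to\mathbb R\cup\{\infty\}$ is proper, closed and convex.
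- **Assumption B2**: $\nabla f_h$ can be evaluated in $O(N)$ operations, and for some $0<\gamma\le L$, all $u$ and all $v\in V$,
$$\tfrac\gamma2\|v\|^2\le f_h(u+v)-f_h(u)-\nabla f_h(u)^Tv\le\tfrac L2\|v\|^2 .$$

In particular, $\vartheta_i$ may be the indicator function of any nonempty closed convex set. A cycle from $u$ applies the multilevel step with

$$
\varphi_i(v)=\rho^{-1}\big[\nabla_if_h(u)^Tv+\vartheta_i(u_i+v)-\vartheta_i(u_i)\big]
$$

and moves to $u+v$.

**Theorem 3** *Assume A1, B1 and B2, and let $u^*$ minimize $\Phi$. From any $u^0$ with $\Phi(u^0)<\infty$,*

$$
\mathbb E\big[\Phi(u^j)-\Phi(u^*)\big]\le\Big(1-\frac{\gamma}{2\kappa L}\Big)^j\big[\Phi(u^0)-\Phi(u^*)\big].
$$

*Each cycle has the cost stated in Theorem 2.*

**Proof.** By B2 and (6), $\Phi(u+v)\le\Phi(u)+\rho Q(v)$. Let $e=u^*-u$ and $t=\gamma/(\kappa L)\le1$. Convexity of the $\vartheta_i$, the lower bound in B2, and (6) give

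$$
\rho Q^*\le\rho Q(te)\le-t\big[\Phi(u)-\Phi(u^*)\big]-\tfrac{t\gamma}2\|e\|^2+\tfrac{\kappa Lt^2}2\|e\|^2 .
$$

The last two terms cancel. Apply Theorem 2 conditionally on the current iterate. □

## 4 Equality and Inequality Constraints

I now return to (1). Write $g=(a,c)$, let $G(\xi,z)$ be the Jacobian of $g$ with respect to $z\in\mathbb R^q$, and let $G_k$ be its $k$th row. The prescribed boundary values are taken to be feasible.

- **Assumption C1**: $g$ is infinitely differentiable on $\mathbb R^d\times\mathbb R^q$, and the set $Z=\{(\xi,z):\xi\in\overline\Omega,\ a(\xi,z)=0,\ c(\xi,z)\le0\}$ is compact.
- **Assumption C2**: At every point of $Z$, the rows of $G$ belonging to equalities and active inequalities are linearly independent.
- **Assumption C3**: With $\xi_\tau$ the barycenter of $\tau$,
$$f_h(u)=\sum_{\tau\in\mathcal T_J}|\tau|\,W\big(\xi_\tau,u(\xi_\tau),Du|_\tau\big).$$
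Here $W(\xi,z,X)$ is a polynomial of degree at most two in $X$. Its coefficients are three times continuously differentiable in $z$. They and these derivatives are bounded on bounded sets of $z$, uniformly in $\xi$.

Assumption C2 is the pointwise form of the constraint qualifications in [17]. The coefficients in C3 may be discontinuous in $\xi$.

A step will satisfy the linearized constraints, that is, it will lie in

$$
T(\xi,z)=\{v:\ G_kv=0\text{ for equalities},\quad g_k+G_kv\le0\text{ for inequalities}\}.
$$

Feasibility must then be restored. The restoration has to depend smoothly on $(\xi,z)$, even where the active set changes, since jumps between neighboring nodes would have large energy.

By C2 and compactness there is $\sigma>0$ such that, on $Z$, the rows belonging to equalities and to inequalities with $g_k\ge-\sigma$ are independent. I call these constraints *nearly active*. Choose a smooth function $\zeta\ge0$ that vanishes exactly on $[-\sigma,\infty)$. Let $\Theta$ be diagonal, with entries $0$ for equalities and $\zeta(g_k)$ for inequalities. Then $GG^T+\Theta$ is positive definite on $Z$. Define

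$$
K=G^T(GG^T+\Theta)^{-1}
$$

near $Z$, and extend it smoothly to all $(\xi,z)$ by a cutoff. Since $GK=I-\Theta(GG^T+\Theta)^{-1}$ on $Z$,

$$
G_kKw=w_k\quad\text{for every vector }w\text{ and every nearly active }k.\tag{7}
$$

Define the remainder

$$
\hat g(\xi,z,v)=g(\xi,z+v)-g(\xi,z)-G(\xi,z)v,
$$

and fix a closed ball $\mathcal B\supset Z$.

**Lemma 4** *Assume C1 and C2. There is a smooth map $R:\mathcal B\times\mathbb R^q\to\mathbb R^q$ such that $(\xi,z+R(\xi,z,v))\in Z$ whenever $(\xi,z)\in Z$ and $v\in T(\xi,z)$. It satisfies $|R|\le C\min\{|v|,1\}$, and $s=R-v$ satisfies*

$$
|s|\le C_R|v|^2,\qquad|\partial_vs|\le C\min\{|v|,1\},\qquad|\partial_{(\xi,z)}s|\le C\min\{|v|^2,1\}.\tag{8}
$$

**Proof.** The remainder $\hat g$ vanishes to second order at $v=0$. Hence, for a small $\Delta>0$ and $|v|\le\Delta$, the right side of

$$
r=-K(\xi,z)\,\hat g(\xi,z,v+r)\tag{9}
$$

is a contraction of the ball $|r|\le\Delta$ into its interior. Its fixed point $r(\xi,z,v)$ is smooth by the implicit function theorem. Both $r$ and $\partial_vr$ vanish at $v=0$ for all $(\xi,z)$. Taylor's theorem gives $|r|+|\partial_{(\xi,z)}r|\le C|v|^2$ and $|\partial_vr|\le C|v|$.

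Let $(\xi,z)\in Z$. If $k$ is nearly active, (7) and (9) give

$$
g_k(\xi,z+v+r)=g_k+G_k(v+r)+\hat g_k(\xi,z,v+r)=g_k+G_kv .
$$

The other constraints have $g_k<-\sigma$, and they remain negative if $\Delta$ is small. So $z+v+r$ is feasible when $v\in T(\xi,z)$ and $|v|\le\Delta$.

For arbitrary $v$ put

$$
\tilde v=\frac{v}{\sqrt{1+|v|^2/\Delta^2}},\qquad R(\xi,z,v)=\tilde v+r(\xi,z,\tilde v).
$$

The set $T(\xi,z)$ is convex and contains $0$, so it contains $\tilde v$ whenever it contains $v$. The stated bounds follow from those on $r$ together with $|\tilde v|\le\min\{|v|,\Delta\}$, $|\tilde v-v|\le C|v|^2$ and $|\partial_v\tilde v-I|\le C\min\{|v|,1\}$. □

The restoration changes the energy by terms of size $\int|Du|^2|v|^2$. A bound on $\|u\|$ does not control these by $\|v\|^2$, so I include them in the norm:

$$
\omega_i(u)=\sum_{\tau\ni\xi_i}|\tau|\big(1+\big|Du|_\tau\big|^2\big),\qquad\|v\|_u^2=\|v\|^2+\sum_i\omega_i(u)|v_i|^2 .
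$$

**Lemma 5** *Assume A1 and C1–C3. There is a constant $L_0\ge1$, independent of $h$, such that for every feasible $u$ and every $v\in V$, the displacement $w_i=R(\xi_i,u_i,v_i)$ satisfies*

$$
f_h(u+w)\le f_h(u)+\nabla f_h(u)^Tv+\tfrac{L_0}2\|v\|_u^2 .
$$

**Proof.** Work on one simplex $\tau$. Let $b=1+|Du|$, let $m=m(v)$ be the largest value of $|v_i|$ at its vertices, and let $s=w-v$.

By shape regularity, $|Ds|\le Ch^{-1}\max|s_i-s_{i'}|$ over pairs of vertices. Apply the mean-value theorem on the segment from $(\xi_i,u_i,v_i)$ to $(\xi_{i'},u_{i'},v_{i'})$. With (8) this gives

$$
|Ds|\le C\big(\min\{m,1\}\,|Dv|+\min\{m^2,1\}\,b\big).\tag{10}
$$

In particular $|Dw|\le C(|Dv|+bm)$. Also $|w|\le C\min\{m,1\}$ and $|s|\le Cm^2$ on $\tau$.

Along the segment from $u$ to $u+w$, C3 gives

$$
|W_{XX}|\le C,\qquad|W_{zX}|\le C(b+|Dw|),\qquad|W_{zz}|\le C(b+|Dw|)^2 .
$$

The error in linearizing $W$ at $u$ is therefore at most

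$$
C\big(|Dw|+(b+|Dw|)|w|\big)^2\le C(|Dv|^2+b^2m^2).
$$

Replacing $w$ by $v$ in the linear term changes it by

$$
|W_zs+W_XDs|\le C\big(b^2m^2+b(m|Dv|+m^2b)\big)\le C(|Dv|^2+b^2m^2).
$$

Multiply by $|\tau|$ and sum, using $\sum_\tau|\tau|(|Dv|^2+b^2m^2)\le2\|v\|_u^2$. □

The algorithm has two parameters, $L\ge L_0$ and a radius $\delta\in(0,\infty]$. Given a feasible $u^0$, a cycle from the current iterate $u$ is as follows.

- *Linearization:* At each interior node define the closed convex set
$$T_i=\big\{v\in T(\xi_i,u_i):\ |u_i+v-u_i^0|+C_R|v|^2\le\delta\big\}.$$
- *Multilevel step:* Compute $v$ as in Section 2, with
$$\varphi_i(v)=\rho^{-1}\big[\nabla_if_h(u)^Tv+\tfrac L2\omega_i(u)|v|^2\big]\ \text{ on }T_i,\qquad\varphi_i=\infty\ \text{ elsewhere}.$$
- *Restoration:* Set $u_i^+=u_i+R(\xi_i,u_i,v_i)$. If $f_h(u^+)>f_h(u)$, set $u^+=u$ instead.

By Lemma 4 and induction, every iterate is feasible and satisfies $\|u-u^0\|_\infty\le\delta$. In particular $0\in T_i$. A cycle has the cost stated in Theorem 2, however large or irregular the weights are.

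Lemma 5 and (6) give $f_h(u^+)\le f_h(u)+\rho Q(v)$. Theorem 2 and the upper bound in (6) then give, conditionally on $u$,

$$
\mathbb Ef_h(u^+)\le f_h(u)+\tfrac12\Big[\nabla f_h(u)^Tv'+\tfrac{\kappa L}2\|v'\|_u^2\Big]\quad\text{for every }v'\in\textstyle\prod_iT_i .\tag{11}
$$

To measure stationarity, let $\|\cdot\|_{u,*}$ be the norm dual to $\|\cdot\|_u$, and define

$$
\mathcal L(u,\lambda)=f_h(u)+\sum_i\lambda_i^Tg(\xi_i,u_i),
$$

$$
\chi(u)^2=\min_\lambda\Big(\|\nabla\mathcal L(u,\lambda)\|_{u,*}^2-2\sum_i\lambda_i^Tg(\xi_i,u_i)\Big).
$$

Derivatives of $\mathcal L$ are taken with respect to $u$. The minimum is over multipliers whose inequality components are nonnegative. For feasible $u$ both terms are nonnegative, and the second measures complementarity. Thus $\chi(u)=0$ exactly at KKT points.

**Theorem 6** *Assume A1 and C1–C3, and take $L\ge L_0$ and $\delta=\infty$. Let $f_{\min}$ be the optimal value of (1). From any feasible $u^0$,*

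$$
\frac1n\sum_{j=0}^{n-1}\mathbb E\,\chi(u^j)^2\le\frac{4\kappa L\,\big(f_h(u^0)-f_{\min}\big)}n .
$$

**Proof.** By duality for convex quadratic programs,

$$
\min_{v\in\prod_iT_i}\Big(\nabla f_h(u)^Tv+\tfrac12\|v\|_u^2\Big)=-\tfrac12\chi(u)^2 .
$$

Let $v$ be the minimizer. Since $\kappa L\ge1$, the vector $v'=v/(\kappa L)$ is admissible in (11). It gives $\mathbb Ef_h(u^+)\le f_h(u)-\chi(u)^2/(4\kappa L)$. Take expectations and sum over the cycles. □

So if $d\ge3$ and the initial gap is bounded, $O(N\varepsilon^{-2})$ operations produce a randomly chosen iterate with $\mathbb E\chi^2\le\varepsilon^2$.

The residual does not become weaker as the mesh is refined, provided $\|u\|$ stays bounded. Indeed,

$$
\|v\|_u^2\le\|v\|^2+(d+1)\big(|\Omega|+\|u\|^2\big)\|v\|_\infty^2,
$$

so $\chi$ controls the gradient of the Lagrangian against all test functions in $V$ that are bounded in $H^1\cap L^\infty$. If $d\ge3$, the Hölder and Sobolev inequalities also give $\|v\|_u\le C(1+\|Du\|_{L^d})\|v\|$. When $Du$ is bounded in $L^d$, the dual norm is therefore equivalent to the usual discrete $H^{-1}$ norm.

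## 5 Linear Convergence

Let $u^*$ be a KKT point of (1) with multipliers $\lambda_i$, and write $\mu_{ik}\ge0$ for their inequality components. In this section $\mathcal L(u)$ means $\mathcal L(u,\lambda)$ with these multipliers, and $H=\nabla^2\mathcal L(u^*)$. I assume the following for some constants $\gamma,\Lambda>0$.

- **Assumption D1**: For all $v\in V$,
$$\sum_i\big(|\lambda_i|+\omega_i(u^*)\big)|v_i|^2\le\Lambda\|v\|^2 .$$
- **Assumption D2**: For all $v\in V$ such that $G_k(\xi_i,u_i^*)v_i=0$ for every node $i$ and every equality $k$,
$$v^THv+\Lambda\sum_{i,k}\mu_{ik}\big(G_k(\xi_i,u_i^*)v_i\big)^2\ge\gamma\|v\|^2 .$$

**Theorem 7** *Assume A1, C1–C3, D1 and D2, and take $L\ge L_0$. There are $\delta_0>0$ and $\theta\in(0,1)$, depending only on $\gamma$, $\Lambda$, $L$ and the data in A1 and C1–C3, but not on $h$, with the following property. If $\delta\le\delta_0$, and $u^0$ is feasible with $\|u^0-u^*\|_\infty\le\delta/2$, then*

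$$
\tfrac\gamma4\,\mathbb E\|u^j-u^*\|^2\le\mathbb E\big[f_h(u^j)-f_h(u^*)\big]\le\theta^j\big[f_h(u^0)-f_h(u^*)\big].
$$

*The expected gap is thus reduced by a factor $\varepsilon\le1/2$ in $O(N\log(1/\varepsilon))$ operations if $d\ge3$, and in $O(N\log^2N\log(1/\varepsilon))$ operations if $d=2$.*

**Proof.** Let $u$ be any iterate and put $e=u^*-u\in V$. Then $\|e\|_\infty\le2\delta$, and I may assume $4\delta\le1$. Define

$$
\Pi=-\sum_i\lambda_i^Tg(\xi_i,u_i)=\sum_{i,k}\mu_{ik}\,|g_k(\xi_i,u_i)| .
$$

I will show that the objective gap is comparable to $\|e\|^2+\Pi$, and that (11) removes a fixed fraction of this quantity. The constants $C$ do not depend on $\delta$.

*The Hessian near $u^*$.* On a simplex $\tau$ put $b^*=1+|Du^*|$ and $n(v)=|Dv|+b^*m(v)$, with $m(v)$ as in Lemma 5. By D1,

$$
\sum_\tau|\tau|\,n(v)^2\le C\|v\|^2.\tag{12}
$$

At $u^*$, the second derivative of $W$ in directions $v$ and $w$ is bounded by $Cn(v)n(w)$. The constraint terms are bounded by $C|\lambda_i||v_i||w_i|$. Hence (12) and D1 give

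$$
|v^THw|\le C\|v\|\,\|w\|.\tag{13}
$$

Let $\tilde u$ lie on the segment from $u^*$ to $u$. Because $W$ is quadratic in $X$, the changes in $W_{XX}$, $W_{zX}$ and $W_{zz}$ between $u^*$ and $\tilde u$ are bounded respectively by

$$
Cm(e),\qquad Cn(e),\qquad C\big(b^*n(e)+|De|^2\big).
$$

The second derivative of $W$ in directions $e$ and $v$ thus changes by at most

$$
C\Big[m(e)|De||Dv|+n(e)\big(m(e)|Dv|+|De|\,m(v)\big)+\big(b^*n(e)+|De|^2\big)m(e)m(v)\Big].
$$

If $\|v\|_\infty\le4\delta$, this is at most $C\delta(n(e)^2+n(v)^2)$. The constraint term at node $i$ changes by at most $C\delta|\lambda_i||e_i||v_i|$. By (12) and D1,

$$
\big|e^T\big(\nabla^2\mathcal L(\tilde u)-H\big)v\big|\le C\delta\big(\|e\|^2+\|v\|^2\big)\qquad\text{if }\|v\|_\infty\le4\delta.\tag{14}
$$

*Two corrected directions.* Define $v=e+s$ and $v^*=-e+s^*$, where

$$
s_i=K(\xi_i,u_i)\,\hat g(\xi_i,u_i,e_i),\qquad s_i^*=K(\xi_i,u_i^*)\,\hat g(\xi_i,u_i^*,-e_i).
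$$

Suppress the argument $\xi_i$. By (7),

$$
\begin{aligned}
G_k(u_i)v_i&=g_k(u_i^*)-g_k(u_i)&&\text{if $k$ is nearly active at }u_i,\\
G_k(u_i^*)v_i^*&=g_k(u_i)-g_k(u_i^*)&&\text{if $k$ is nearly active at }u_i^*.
\end{aligned}\tag{15}
$$

If $\mu_{ik}>0$, then $g_k(u_i^*)=0$ and $|g_k(u_i)|\le C\delta$. So for small $\delta$ both identities apply to every constraint with a nonzero multiplier.

The map $K\hat g$ satisfies bounds of the form (8) when its last argument has norm at most one. Hence (10) applies to $s$ and $s^*$, with $\pm e$ in place of $v$. Since $1+|Du|\le b^*+|De|$, it gives $|Ds|+|Ds^*|\le C\delta\,n(e)$. Therefore

$$
\|s\|+\|s^*\|\le C\delta\|e\|,\qquad|s_i|\le C|e_i|^2.\tag{16}
$$

For small $\delta$ it follows that $|v_i|\le2|e_i|\le4\delta$. Since $(1+|Du|)\,m(e)\le n(e)$, (12) gives

$$
\|v\|_u^2\le C\|e\|^2.\tag{17}
$$

*The objective gap.* By (15), $v^*$ satisfies the linearized equalities at $u^*$, and

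$$
\sum_{i,k}\mu_{ik}\big(G_k(u_i^*)v_i^*\big)^2=\sum_{i,k}\mu_{ik}\,g_k(u_i)^2\le C\delta\,\Pi .
$$

Apply D2 to $v^*$, and use (13) and (16) to replace $v^*$ by $-e$:

$$
e^THe\ge(\gamma-C\delta)\|e\|^2-C\delta\,\Pi.\tag{18}
$$

Now $f_h(u)=\mathcal L(u)+\Pi$, $f_h(u^*)=\mathcal L(u^*)$ and $\nabla\mathcal L(u^*)=0$. Taylor's theorem and (14) give

$$
f_h(u)-f_h(u^*)=\tfrac12e^THe+\Pi+O(\delta)\|e\|^2 .
$$

For small $\delta$, (13) and (18) imply

$$
\tfrac\gamma4\|e\|^2+\tfrac12\Pi\le f_h(u)-f_h(u^*)\le C\big(\|e\|^2+\Pi\big).\tag{19}
$$

This proves the first inequality of the theorem.

*Descent.* I claim that $v_i\in T_i$. By (15), the linearization of each nearly active constraint takes the feasible value $g_k(u_i^*)$. The other constraints have $g_k(u_i)<-\sigma$, and $|v_i|\le4\delta$, so their linearizations hold for small $\delta$. Finally, for small $\delta$,

$$
|u_i+v_i-u_i^0|+C_R|v_i|^2\le|u_i^*-u_i^0|+|s_i|+C_R|v_i|^2\le\tfrac\delta2+C\delta^2\le\delta .
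$$

This proves the claim.

By (15), $\sum_i\lambda_i^TG(u_i)v_i=\Pi$. Using (13), (14) and (16),

$$
\nabla f_h(u)^Tv=\big(\nabla\mathcal L(u)-\nabla\mathcal L(u^*)\big)^Tv-\Pi=-e^THe-\Pi+O(\delta)\|e\|^2 .
$$

By (18), this is at most $-\frac\gamma2\|e\|^2-\frac12\Pi$ for small $\delta$. Fix $\delta_0$ so that all the smallness requirements above hold.

Since $T_i$ is convex and contains $0$, the vector $tv$ is admissible in (11) for $0<t\le1$. By (17) there is such a $t$, independent of $h$ and $u$, with $\kappa Lt\|v\|_u^2\le\frac\gamma2\|e\|^2$. Then

$$
\mathbb Ef_h(u^+)\le f_h(u)-\tfrac t2\Big(\tfrac\gamma4\|e\|^2+\tfrac12\Pi\Big).
$$

By (19), the decrease is at least a fixed fraction of $f_h(u)-f_h(u^*)$. Iterating the conditional expectation proves the second inequality. The operation counts follow from Theorem 2. □

Both assumptions on $u^*$ have familiar meanings. By the Poincaré inequality, D1 holds uniformly in $h$ if $Du^*$ is bounded and the multipliers have bounded density, $|\lambda_i|\le Ch^d$.

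On a fixed mesh, D2 holds for some $\gamma$ and $\Lambda$ exactly when $H$ is positive definite on the null space of the gradients of the equalities and of the inequalities with positive multipliers. This is the strong second-order sufficient condition, and it plays the role of the projected Hessian hypothesis in [17]. Mesh independence requires that $\gamma$ and $\Lambda$ can be chosen uniformly over the meshes. I assume this of the discrete solutions, and do not derive it from a continuous problem.

Nothing is assumed about strict complementarity or the shape of the active set. The initial guess may be rough, and no maximum-norm estimate for the linearized equations is used. The trust region keeps the iterates where the constraints are nearly linear, and Theorem 2 is unaffected by this extra constraint.

### 5.1 Neighborhoods in the Energy Norm

When $d\ge3$, closeness in the energy norm cannot replace closeness in the maximum norm in Theorem 7.

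Take $f_h(u)=\frac12\|u\|^2$ with the constraint $|u_i|^2=1$, and let the boundary value be a constant unit vector $z_0$. The solution $u^*\equiv z_0$ has zero multipliers. It satisfies D1 uniformly in $h$, and D2 with $\gamma=1$.

Obtain $u'$ from $u^*$ by replacing the value at one interior node with $-z_0$. At every node $\nabla_if_h(u')$ is parallel to $z_0$, and hence normal to the sphere at $u_i'$. So $u'$ is a KKT point. If the algorithm starts there, then $Q^*=0=F(0)$, all the coarse corrections vanish, and the iterate never moves. Yet $\|u'-u^*\|^2$ is comparable to $h^{d-2}$, which tends to zero. Every fixed energy-norm ball about $u^*$ contains other KKT points once the mesh is fine enough.

## 6 Summary of the Algorithm

The following description of the method for (1) makes the data structures explicit. The constants were chosen for simple proofs and have not been tuned.

Choose $L\ge L_0$ and a feasible $u^0$. Take $\delta=\infty$ for Theorem 6, or $\delta\le\delta_0$ for Theorem 7. With $p$ and $\beta$ from Section 2, set

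$$
\rho=\frac{Lh^{d-2}}{\alpha_1},\qquad\ell=1+\frac\beta p,\qquad\eta=\frac1{10\ell},\qquad M=\lceil50\ell\rceil .
$$

For $j=0,1,\dots$, with $u=u^j$:

- *Linearization:* Compute $\nabla f_h(u)$, the weights $\omega_i$ and the sets $T_i$. The nodal solver is
$$\pi_i(z)=\text{the projection onto }T_i\text{ of }\ \frac{\rho z-\nabla_if_h(u)}{\rho+L\omega_i}.$$
- *Pre-smoothing:* Store $\pi_i(0)$ for all $i$. Set $\bar y=-B^T\pi(0)$, $\hat y=\bar y$ and $\alpha=1$.
- *Coarse correction:* Draw $t^*$ uniformly from $\{0,\dots,M-1\}$, and repeat $t^*$ times:
  - Draw $A_0,\dots,A_J$, which determine $S$.
  - Descend the selected tree to compute $z=B_S(\alpha\hat y-\bar y)$.
  - For $i\in S$, compute $r_i=z_i-\pi_i(z_i)+\pi_i(0)$.
  - Set $\alpha\leftarrow(1-\eta)\alpha$, and ascend the tree to update $\hat y\leftarrow\hat y-\dfrac{\eta}{p\alpha}B_S^Tr$.
- *Post-smoothing:* Compute $v=\pi\big(B(\alpha\hat y-\bar y)\big)$.
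- *Restoration:* Set $u_i^{j+1}=u_i+R(\xi_i,u_i,v_i)$. If the objective has increased, set $u^{j+1}=u^j$.

For the convex problems of Section 3, $\pi_i$ is formed from the functions $\varphi_i$ given there, and the restoration is replaced by $u^{j+1}=u^j+v$.
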